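# Randomized Tracking of a Slowly Drifting Minimum: the Minimax Error up to Logarithms for Arbitrarily Large Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** A minimum point in $\mathbb R^d$ moves by at most $\delta$ per step and is tracked from function values with unknown but bounded noise of level $\sigma$. The mean function has an $M$-Lipschitz gradient and satisfies a restricted secant inequality with constant $\mu$. It need not be convex and may depend on the past. Put $\kappa=M/\mu$ and
$$L_*=\Big(d^2\sqrt{\kappa\min\{\kappa,d\}}\;\sigma^2\delta/\mu^2\Big)^{1/5}.$$
For small $\delta$ and known parameters, an algorithm that learns the shape of its test perturbation has steady-state root mean square error $O\big(L_*(1+\ln^+(\kappa/d))^{3/10}\big)$. Conversely, let $d\ge2$, let $\kappa$ exceed an absolute constant, and allow small changes of the function between measurements. Then, for small $\delta$, every algorithm has worst-case error $\Omega\big(L_*(\ln\kappa)^{-7/10}\big)$, and $\Omega(L_*)$ if $d\ge C\ln\kappa$. The minimax exponent of $\kappa$ therefore changes from $1/5$ to $1/10$ at $\kappa\asymp d$.

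*Keywords* — randomized stochastic approximation, tracking, unknown but bounded noise, condition number, minimax error.

## 1. INTRODUCTION

An online controller often has to follow a moving optimal regime while seeing only noisy values of a performance index. The index may be far more sensitive to some combinations of parameters than to others. We study how much accuracy such ill-conditioning must cost.

Recursive optimization from noisy data goes back to Robbins and Monro [1951] and Kiefer and Wolfowitz [1952]. Granichin [1989], Polyak and Tsybakov [1990] and Spall [1992] replaced coordinate differences by random test perturbations. Tracking under unknown but bounded noise was treated by Granichin and Amelina [2015] and, for networks, by Granichin et al. [2021]. Our starting point is Theorem 1 of Granichin, Granichina and Trapitsin [2015]. It gives an error bound for a constant-step algorithm with an isotropic perturbation, and it has no accompanying lower bound.

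For a fixed strongly convex function, minimax rates were studied by Akhavan et al. [2020], Zhang et al. [2026] and Loginov et al. [2026]. Besbes et al. [2015] considered changing convex functions under a budget on the variation of their values. Curvature estimates were added to simultaneous perturbation by Spall [2000]. The methods closest to ours are the bandit versions of the online Newton step (Hazan et al. [2007]) due to Lattimore and György [2023] and Fokkema et al. [2024], which build on the kernels of Bubeck et al. [2017]. We borrow from them the use of a Gaussian perturbation whose covariance is learned. They concern convex losses and a fixed comparison point. Here the curvature may be negative, and the drift limits how narrow the perturbation can usefully be.

We determine the slow-drift tracking error jointly in $d,\mu,M,\sigma,\delta$, up to a factor $O(\ln\kappa)$, for all $d\ge2$ and all $\kappa$ above an absolute constant. To our knowledge, neither the upper bound for $\kappa>d$ nor its converse has appeared before.

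Section 2 states the problem, the algorithm and the assumptions. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. MEAN-RISK TRACKING AND TEST PERTURBATION OF VARIABLE SHAPE

At time $t$ an algorithm chooses $x_t\in\mathbb R^d$, using its earlier data and a fresh random seed, and observes
$$y_t=f_{w_t}(x_t)+v_t .$$
Let $\mathcal F_t$ contain all events up to time $t$, including hidden ones, and write $E_t=E(\cdot\mid\mathcal F_t)$. The estimate $\widehat\theta_t$ should follow the minimum point $\theta_t$ of the mean risk $F_t(x)=E_{t-1}f_{w_t}(x)$. The initial point $\theta_0$ is nonrandom.

We use the assumptions of Granichin et al. [2015] in conditional form, so that $w_t$ may depend on the past.

**A1:** $\langle\nabla F_t(x),x-\theta_t\rangle\ge\mu|x-\theta_t|^2$ for all $x$, where $\mu>0$.

**A2:** Every $\nabla f_w$ is $M$-Lipschitz.

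**A3:** $E_{2n-2}|\nabla f_{w_{2n}}(\theta_{2n})|^2\le c_2$.

**A4:** $|\theta_t-\theta_{t-1}|\le\delta$, and $\varphi_n=f_{w_{2n}}-f_{w_{2n-1}}$ satisfies $E_{2n-2}\varphi_n(x)^2\le c_3|x-\theta_{2n-2}|^2+c_4$.

**A5:** $|v_{2n}-v_{2n-1}|\le c_v$, and the seed drawn at time $t$ is independent of $(\mathcal F_{t-1},w_t,v_t)$.

Let $\delta>0$ and $\sigma=c_v+\sqrt{c_4}>0$. With $\kappa$ and $L_*$ as in the abstract, denote
$$\ell=1+\ln^+(\kappa/d),\qquad L=\ell^{3/10}L_*,\qquad L_0=(d^2\kappa\sigma^2\delta/\mu^2)^{1/5}.$$
The letters $c,C$ stand for positive absolute constants.

A *probe* with centre $m$ and matrix $B$ takes two measurements:
$$x_{2n-1}=m,\qquad x_{2n}=m+B\Delta,\qquad \Delta\sim\mathcal N(0,I),\qquad Y=y_{2n}-y_{2n-1}.$$
A *round* consists of four probes.

The *median* of an odd number of points is the one among them that centres the smallest ball containing a majority (see Hsu and Sabato [2016]). If a majority lies within $\varrho$ of $\theta$, the median lies within $3\varrho$ of $\theta$.

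**Coarse level.** The first three probes of a round update three separate points, each starting at $0$, by
$$m\leftarrow m-\frac{\alpha}{\beta}Y\Delta,\qquad B=\beta I,\qquad \alpha=\frac{\delta}{\mu L_0},\qquad \beta=\frac{L_0}{\sqrt{\kappa d}}. \tag{1}$$
Let $\bar\theta_t$ be their median. If $\kappa\le d$, set $\widehat\theta_t=\bar\theta_t$ and ignore the fourth probe.

**Fine level** ($\kappa>d$). For a large absolute constant $A$, put
$$R=AL\sqrt{\kappa/d},\qquad r=L\ell/\sqrt\kappa,\qquad U=Ad\ell,\qquad \lambda=1/(32U\ell),$$
$$N=\lceil r\sqrt{d\ell}/\delta\rceil,\qquad \eta=\sigma^{-1}\sqrt{\lambda\ell/N},\qquad K=2\lceil\ell\rceil+1 .$$
A *run* with anchor $\bar\theta$ starts from $m=\bar\theta$ and $P=dR^{-2}I$. It uses the fourth probes of $N$ rounds. Each step probes at $m$ with $B=\sqrt\lambda P^{-1/2}$ and computes
$$\begin{cases}
S=\eta Y(\Delta\Delta^{\top}-I),\qquad b=\dfrac{\eta Y}{2\sqrt\lambda}\big(1-\lambda(|\Delta|^2-d-1)\big)\Delta,\\[2mm]
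H=I+S+S^2,\qquad m'=m-P^{-1/2}H^{-1}b,\qquad P'=P^{1/2}HP^{1/2}.
\end{cases} \tag{2}$$
Note that $H\succeq\frac34I$. The new $m$ is the projection of $m'$ onto the Euclidean ball $\mathcal B(\bar\theta,R)$ in the norm $|x|_{P'}=(x^\top P'x)^{1/2}$. The new $P$ is $P'$ with its eigenvalues clipped to $[1/(5R^2),\,1/r^2]$. The run returns the average of its $N$ centres.

A *cycle* consists of $K$ consecutive runs, all anchored at the value of $\bar\theta_t$ when the cycle begins. The median of their outputs is used as $\widehat\theta_t$ throughout the next cycle.

## 3. MAIN RESULT

**Definition.** The *steady-state error* of a sequence of estimates is
$$\mathcal E=\limsup_{t\to\infty}\big(E|\widehat\theta_t-\theta_t|^2\big)^{1/2}.$$

**Theorem 1.** There are absolute constants $A,c_0,C$ with the following property. **If** **A1–A5** hold and $\delta$ is so small that
$$(c_2+c_3)\kappa L_0^2+M^2\kappa^2L_0^4\le c_0\sigma^2, \tag{3}$$
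**then** the algorithm of Section 2 satisfies
$$\mathcal E\le C\,\ell^{3/10}\Big(d^2\sqrt{\kappa\min\{\kappa,d\}}\;\frac{\sigma^2\delta}{\mu^2}\Big)^{1/5}.$$

*Proof.* We first choose $A$ large and then $c_0$ small. Within the proof, $C$ does not depend on either choice.

*Step 1. One probe.* Write $F=F_{2n}$ and $\theta=\theta_{2n}$, and suppose $\|B\|\sqrt d\le h$. We have
$$Y=f_{w_{2n}}(m+B\Delta)-f_{w_{2n}}(m)+\varphi_n(m)+v_{2n}-v_{2n-1}.$$
Let $p$ be a polynomial with $\mathcal F_{2n-1}$-measurable coefficients, and let $E_\Delta$ denote integration in $\Delta$ alone. If $E_\Delta p=0$, then **A5** gives
$$E_{2n-1}[Yp(\Delta)]=E_\Delta[F(m+B\Delta)p(\Delta)]. \tag{4}$$
Also,
$$|Y|\le c_v+|\varphi_n(m)|+|\nabla f_{w_{2n}}(m)||B\Delta|+\tfrac M2|B\Delta|^2 .$$
If $E_\Delta p^2\le1$, the Cauchy–Schwarz inequality in $\Delta$ and **A2–A4** therefore give
$$E_{2n-2}[Y^2|p(\Delta)|]\le C\big[\sigma^2+c_2h^2+M^2h^4+(c_3+M^2h^2)(|m-\theta_{2n-2}|^2+\delta^2)\big]. \tag{5}$$

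*Step 2. The coarse level.* Put $\gamma=\alpha\mu=\delta/L_0$. Then $\gamma\le c_0$ by (3), and $\alpha^2d/\beta^2=\gamma L_0^2/\sigma^2$. By (4), Gaussian integration by parts and **A1–A2**,
$$\langle E_{2n-1}Y\Delta/\beta,\,m-\theta\rangle=E_\Delta\langle\nabla F(m+\beta\Delta),m-\theta\rangle\ge\mu|m-\theta|^2-M\beta^2d,$$
where $M\beta^2d=\mu L_0^2$.

Let $W_i$ be the squared error of the $i$-th point at the time of its latest update. The minimum moves by at most $8\delta$ between updates. By (5) with $h=L_0$, the next value satisfies
$$E_{2n-2}W_i^+\le(1-2\gamma)(\sqrt{W_i}+8\delta)^2+C\gamma(L_0^2+c_0W_i)\le(1-\gamma)W_i+C\gamma L_0^2 .$$
Hence $\limsup EW_i\le CL_0^2$. The points are updated at different times, so over one round, for $i\ne j$,
$$EW_i^+W_j^+\le E\big[((1-\gamma)W_i+C\gamma L_0^2)((1-\gamma)W_j+C\gamma L_0^2)\big].$$
Thus $\limsup EW_iW_j\le CL_0^4$. The square of the second smallest $W_i$ is at most $\sum_{i<j}W_iW_j$. The median property now yields
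$$\limsup_{t\to\infty} E|\bar\theta_t-\theta_t|^4\le CL_0^4. \tag{6}$$
This proves the theorem for $\kappa\le d$, where $L=L_0$.

*Step 3. Parameters.* Let $\kappa>d$, so that $d/\kappa=e^{1-\ell}$ and $L=L_0(\ell^3d/\kappa)^{1/10}\le CL_0$. Since $\ell\le\kappa/d$, we have $dr^2\le R^2$. By (3),
$$r\sqrt{d\ell}/\delta=d^3\ell^3\sigma^2/(\mu^2L^4)\ge1 .$$
Direct substitution gives
$$\eta N\asymp\frac{d\ell}{\sqrt A\,\mu L^2},\qquad \lambda Mdr^2=\frac{\mu L^2}{32A},\qquad \frac{N\eta^2\sigma^2d}{\lambda}=d\ell,\qquad \frac{N\delta}{r}\le2\sqrt{d\ell}. \tag{7}$$
The drift during a cycle is at most $8\delta NK\le CL\ell^{5/2}e^{-\ell/2}\le CL\le R/2$.

*Step 4. A weighted form of* **A1**. Put
$$u=P^{1/2}(\theta-m),\qquad X=m+\sqrt\lambda P^{-1/2}\Delta,\qquad \Gamma(x)=\langle\nabla F(x),x-\theta\rangle .$$
We claim that $|u|^2\le U$ implies
$$E_\Delta\big[(1+\sqrt\lambda\langle u,\Delta\rangle)\Gamma(X)\big]\ge\tfrac\mu4|m-\theta|^2. \tag{8}$$
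The case $u=0$ is immediate. Otherwise let $a=\sqrt\lambda|u|$, $\zeta=\langle u,\Delta\rangle/|u|$ and $D=E_\Delta|X-\theta|^2\ge|m-\theta|^2$. Let $\bar\zeta$ be $\zeta$ clipped to $[-1/(2a),1/(2a)]$. By **A1**,
$$E_\Delta[(1+a\bar\zeta)\Gamma(X)]\ge\mu D/2 .$$

Reversing the sign of $\zeta$ turns $X$ into a point $X'$ with $a|X-X'|=2\lambda|\zeta||m-\theta|$. Since $\nabla F(\theta)=0$,
$$|\Gamma(X)-\Gamma(X')|\le M|X-X'|(|X-\theta|+|X'-\theta|).$$
Moreover, $\Pr(\zeta\neq\bar\zeta)\le2e^{-1/(8a^2)}\le2e^{-4\ell}$ and $E\zeta^8=105$. Symmetry and Hölder's inequality give
$$a\big|E_\Delta(\zeta-\bar\zeta)\Gamma(X)\big|\le2\lambda M|m-\theta|\,E_\Delta\big[\zeta^2\mathbf 1_{\zeta\ne\bar\zeta}|X-\theta|\big]\le8\lambda Me^{-\ell}D\le\mu D/4 .$$
This proves (8).

*Step 5. A Lyapunov function.* Define
$$V(m,P;\theta)=|\theta-m|_P^2+r^2\operatorname{tr}P-\ln\det(r^2P)\ \ge\ |\theta-m|_P^2 .$$
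Suppose that $\theta\in\mathcal B(\bar\theta,R)$ and $|u|^2\le U$.

The projection does not increase $V$. After it, the error $e=\theta-m$ has $|e|\le 2R$, and in an eigenbasis of $P'$,
$$V=\sum_i\big[(e_i^2+r^2)p_i-\ln(r^2p_i)\big],$$
where $p_i$ are the eigenvalues. The $i$-th term is convex in $p_i$ and is minimal at $1/(e_i^2+r^2)\in[1/(5R^2),1/r^2]$. So clipping does not increase $V$ either.

By (2), $|\theta-m'|^2_{P'}=u^\top Hu+2\langle u,b\rangle+b^\top H^{-1}b$. We have $r^2P\preceq I$, and $\ln(1+s+s^2)\ge s-s^2/2$ for all real $s$. The increment of $V$ at fixed $\theta$ is therefore at most
$$\big[u^\top Su+2\langle u,b\rangle-\operatorname{tr}S\big]+r^2\operatorname{tr}(PS)+\big[|Su|^2+\tfrac43|b|^2+\tfrac32\operatorname{tr}S^2\big]. \tag{9}$$

Consider the vector field $\psi(z)=(1+\sqrt\lambda\langle u,z\rangle)(z-u/\sqrt\lambda)$. Then
$$\langle z,\psi\rangle-\operatorname{div}\psi=|z|^2-d-\langle u,z\rangle^2+|u|^2-\frac{\langle u,z\rangle}{\sqrt\lambda}\big(1-\lambda(|z|^2-d-1)\big).$$
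The first bracket in (9) equals $-\eta Y$ times this polynomial at $z=\Delta$. By (4) and Gaussian integration by parts, its conditional mean is $-\eta$ times the left side of (8).

In the same way, $E_{2n-1}\operatorname{tr}(PS)=\eta\lambda E_\Delta\operatorname{tr}\nabla^2F(X)\le\eta\lambda Md$, where the Hessian exists almost everywhere.

The last bracket is $\eta^2Y^2p(\Delta)$ with $(E_\Delta p^2)^{1/2}\le C(dU+d/\lambda+d^2)\le Cd/\lambda$. Apply (5) with $h=R$. Since $\delta\le R\le CA\sqrt\kappa L_0$, condition (3) bounds the right side of (5) by $C\sigma^2$.

Altogether, the mean increment given $\mathcal F_{2n-2}$ is at most
$$-\tfrac{\eta\mu}4E_{2n-2}|m-\theta|^2+\eta\lambda Mdr^2+C\eta^2\sigma^2d/\lambda. \tag{10}$$

*Step 6. One run.* Let $e_0$ be the error of the anchor at the start of a cycle, and suppose $|e_0|\le R/2$. By Step 3, the minimum stays in $\mathcal B(\bar\theta,R)$ during the cycle.

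Condition on the history before a run. Let $m_k,\theta^{(k)},V_k$ be the centre, the minimum point and the value of $V$ after $k$ steps. Then
$$V_0\le2d+d\ln\frac{R^2}{dr^2}\le C(1+\ln A)d\ell .$$
Let $\tau$ be the first $k$ with $V_k>U/4$, or $N$ if there is none. For $k<\tau$, the next step has $|u|\le\sqrt U/2+8\delta/r\le\sqrt U$, and the motion of the minimum adds at most $16\sqrt U\delta/r$ to $V$. Summing (10) and using (7), we get
$$EV_\tau+\frac{\eta\mu}4E\sum_{k<\tau}|m_k-\theta^{(k+1)}|^2\le C\sqrt A\,d\ell .$$
By Markov's inequality, $\Pr(\tau<N)\le C/\sqrt A\le1/32$. Likewise, the sum exceeds $CANL^2$ with probability at most $1/32$. So, with conditional probability at least $15/16$, the output of the run is within $C\sqrt AL$ of the position of the minimum at the start of the cycle.

*Step 7. One cycle.* When $|e_0|\le R/2$, a majority of the runs fail with probability at most $2^K16^{-K/2}\le d/\kappa$. In all cases the output lies in $\mathcal B(\bar\theta,R)$. Throughout the next cycle, therefore,
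$$E|\widehat\theta_t-\theta_t|^2\le CAL^2+CR^2\frac d\kappa+CE\big[|e_0|^2\mathbf 1_{|e_0|>R/2}\big]\le CA^2L^2+C\frac{E|e_0|^4}{R^2}.$$
Since $L_0^4\le L^2R^2$, inequality (6) completes the proof. ∎

*Remark 1.* The fixed isotropic perturbation (1) gives the bound $CL_0$. This is a tracking counterpart of the smoothing analysis of Akhavan et al. [2020]. For $\kappa>d$, Theorem 1 divides that bound by $(\kappa/(d\ell^3))^{1/10}$, a factor that tends to infinity with $\kappa/d$.

*Remark 2.* We compare with $L_0$ because formula (4) of Granichin et al. [2015] cannot hold as printed. With their $c_1=0$, letting $\alpha\to0$ and then $\beta\to0$ in that formula gives $O(\kappa\delta)$ at every noise level. Theorem 2(c) below excludes this on problems that satisfy their assumptions.

## 4. LIMITS OF TRACKING ACCURACY

**Theorem 2.** There are absolute constants $c,C$ with the following property. **If** $d\ge2$, $\kappa\ge C$, $c_3,c_4>0$, and $\delta$ is below a positive threshold depending on the other parameters, **then** for every algorithm each of the following bounds holds on some problem satisfying **A1–A5**:

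**(a)** $\mathcal E\ge cL_*$, provided $d\ge C\ln\kappa$;

**(b)** $\mathcal E\ge cL_*(\ln\kappa)^{-7/10}$;

**(c)** $\mathcal E\ge c(d^2\sqrt\kappa\,\sigma^2\delta/\mu^2)^{1/5}$, with nonrandom functions $F_t$ and i.i.d. bounded additive noise, provided $d\ge C\ln\kappa$.

The hard functions have a long narrow valley. It moves sideways too quickly to be located, and only its floor reveals which end is lower. Hidden minimizers and hidden curvature were used for convex bandits by Bakhtiari et al. [2025] and Rajaraman and Han [2026]. The counting in Step 5 is a perceptron-type mistake bound, used to limit disclosed information in the spirit of Hardt and Rothblum [2010].

*Proof.* Letters other than the problem parameters are now reused. We work in normalized coordinates $(x,z)\in\mathbb R\times\mathbb R^n$. Call a function $g$ *$c$-directed to $a$* if $\langle\nabla g(z),z-a\rangle\ge c|z-a|^2$ for all $z$.

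*Step 1. Valleys.* In any dimension, let $\Psi(z)$ be $z$ times a fixed smooth cutoff of $|z|/\varrho$ that equals one on $[0,1]$. The Jacobian of $\Psi$ is bounded independently of $\varrho$ and of the dimension. Hence, for a large absolute $\varrho$ and all $|a|\le1$, the function
$$G_a(z)=|z|^2-2\langle a,\Psi(z)\rangle$$
is $1$-directed to $a$.

Let $\beta\in(0,1]$, and let $g$ be $\frac15$-directed to $a$ with a $C\beta^{-2}$-Lipschitz gradient. Let $\omega$ vanish for $|z-a|\le1/8$, and let $\omega$ and its first two derivatives be bounded by $C$. For $|b|\le1$ put
$$h(x,z)=g(z)+\varepsilon_1\big[G_b(x)+2b\Psi(x)\omega(z)\big]. \tag{11}$$
The derivative of $2b\Psi(x)\omega(z)$ along $(x-b,z-a)$ is at most $C(1+|z-a|)\mathbf 1_{|z-a|>1/8}\le C|z-a|^2$ in modulus. So, for a small absolute $\varepsilon_1$, the function $h$ is $c$-directed to $(b,a)$. Its gradient is $C\beta^{-2}$-Lipschitz. Wherever $\omega=1$, it equals $g+\varepsilon_1x^2$ and does not depend on $b$.

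Fix a smooth radial $\omega_0$ with values in $[0,1]$, equal to $0$ for $|z|\le1/8$ and to $1$ for $|z|\ge1/4$.

*Step 2. Scaling and motion.* For functions $h_t$ of the form (11), set
$$F_t(\Lambda x,\rho z)=C_1\mu\Lambda^2h_t(x,z),\qquad \rho=\frac{C_2\Lambda}{\beta\sqrt\kappa},$$
and require $\beta\sqrt\kappa\ge C_2$. Suitable absolute constants $C_1,C_2$ ensure **A1** and **A2**.

Let $\xi_t$ be i.i.d. with density $q_0(y)\propto(1-y^2)_+^6$. Put $f_{w_t}=F_t+\sqrt{c_4}\,\xi_t/4$ and $v_t=c_v\xi_t/4$. Then **A3** and **A5** hold. After rescaling, the algorithm observes $\nu h_t+\xi_t$, where $\nu=4C_1\mu\Lambda^2/\sigma$.

Given a number $B>0$ independent of $\delta$, define $\Lambda$ by $6\nu^2\rho/\delta=B$. Thus
$$\Lambda^5=cB\beta\sqrt\kappa\,\sigma^2\delta/\mu^2. \tag{12}$$
Put $T=\lceil3\rho/\delta\rceil$ and $J=\lceil\Lambda/\rho\rceil\le C\sqrt\kappa$. As $\delta\to0$, the number $J$ stays fixed, $\nu\to0$, $T\to\infty$, and eventually $\nu^2T\le B$.

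Divide time into segments, each with fresh hidden variables. A segment begins with $J+1$ blocks of length $T$, and we count time from its start. Draw a uniform sign $\iota$ and independent uniform unit vectors $a^{(1)},\dots,a^{(J+1)}$, and put $a^{(0)}=0$. Let $a_t$ interpolate linearly between the values $a_{jT}=a^{(j)}$, and let $b_t=\iota(t-T)_+/(JT)$. The minimum point is $(\Lambda b_t,\rho a_t)$.

After these blocks, return the minimum linearly to zero in $JT$ steps, using $g=G_{a_t}$ and $\omega=0$. The drift is always at most $3\rho/T\le\delta$.

All functions used below satisfy $|h_t-|z|^2-\varepsilon_1x^2|\le C(\beta^{-2}+|z|)$. Hence, at every point $X$,
$$\varphi_k(X)^2\le c_4/2+C\mu^2\Lambda^4\big(\beta^{-4}+|X-\theta_{2k-2}|^2/\rho^2\big).$$
This gives **A4** for small $\delta$.

Condition on the history before a segment. It suffices to show that the laws of the data up to time $(J+1)T$ under $\iota=\pm1$ are within $1/2$ in total variation. The error at that time is then at least $\Lambda$ with probability at least $1/4$. This happens in every segment, so $\mathcal E\ge\Lambda/2$.

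*Step 3. The noise.* In the analysis, replace $q_0$ by $q=(1-\nu^3)q_0+\nu^3q_1$, where $q_1$ is the logistic density. This changes each law by at most $(J+1)T\nu^3\to0$ in total variation.

Since $|q_0'|\le Cq_0^{5/6}$, we have $|(\ln q)'|\le C\nu^{-1/2}$. Convexity of $(a,b)\mapsto a^2/b$ gives $\int(q'^2+q''^2)/q\le C$. For $|s|\le\sqrt\nu$, the ratio $q(\cdot-s)/q$ lies in $[1/C,C]$. Taylor's formula with integral remainder therefore yields
$$\chi^2\big(q(\cdot-s)\,\|\,q\big)\le Cs^2,\qquad \chi^2\big(Eq(\cdot-\tilde s)\,\|\,q\big)\le Cs^4, \tag{13}$$
where $\tilde s$ is any centred random variable with $|\tilde s|\le|s|$. All shifts below are $O(\nu)$ as $\delta\to0$, so (13) applies. We also use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality.

*Step 4. A false well.* Let $\vartheta\in(0,1]$ and $|u|\le2\vartheta$. Fix a smooth nondecreasing $\phi$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Define
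$$Q=\beta^2+|z|^2,\qquad \tau=\frac{\langle z,u\rangle+\beta^2}{Q},\qquad D=\operatorname{dist}^2(z,[0,u]),$$
$$\Phi=\vartheta^2\ln\frac{\beta^2+D}{Q}-2\tau Q,\qquad g_u=|z|^2+\vartheta^2\ln Q+\phi(\tau)\Phi .$$
Write $s=\langle u,z/|z|\rangle$, with a fixed unit direction at $z=0$. We claim that $g_u$ is $\frac15$-directed to $u$, has a $C\beta^{-2}$-Lipschitz gradient, and satisfies
$$|g_u-g_0|\le C\beta^{-2},\qquad\text{and}\qquad |g_u-g_0|\le C(\beta|s|+s^4/\beta^2)\ \text{ if }|u|\ge\vartheta/4. \tag{14}$$

*Directedness.* Let $\partial$ denote the derivative along $z-u$, and let $g^-=|z|^2+\vartheta^2\ln Q$. We have $\langle z,z-u\rangle=(1-\tau)Q$. Thus, where $\tau\le1/2$,
$$\partial g^-\ge Q+\vartheta^2\ge|z-u|^2/5 .$$
The function $D$ is convex and vanishes at $u$, so $\partial(g^-+\Phi)\ge2|z-u|^2$ everywhere. In the layer $1/4\le\tau\le1/2$ we have $\Phi\le0$ and
$$Q\,\partial\tau=-\tau|z-u|^2-(1-\tau)(\beta^2+|u|^2)\le0 .$$
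Directedness now follows from $\partial g_u=(1-\phi)\partial g^-+\phi\,\partial(g^-+\Phi)+\phi'\Phi\,\partial\tau$.

*The bounds (14).* Put $H=|z|^2-D$. Then $H=0$ if $u=0$, and otherwise
$$0\le H\le\min\{|z|^2,\langle z,u\rangle^2/|u|^2\},\qquad \Big|\ln\frac{\beta^2+D}Q\Big|\le\frac H{\beta^2}.$$
The cutoffs in both $g_u$ and $g_0$ vanish unless $\sqrt Q\le4(|s|+\beta)$. On this set, since $\tau\phi(\tau)$ is Lipschitz,
$$|g_u-g_0|\le C\sqrt Q\,|s|+\vartheta^2H/\beta^2 .$$
Here $H\le Q\le C$, and $\vartheta^2H\le16Qs^2$ when $|u|\ge\vartheta/4$. This gives (14).

*Smoothness.* The Hessians of $g^-$ and $\Phi$ are bounded almost everywhere by $C\beta^{-2}$, because $\nabla D$ is $2$-Lipschitz and $|\nabla D|^2=4D$. Only the layer remains.

In the layer, put $w=|u|+\beta\le3$. Then $\sqrt Q\le4w$ and $|\langle z,u\rangle|\le Q$, so $H\le4Q^2/w^2$. The vector $\nabla H/2$ is the projection of $z$ onto $[0,u]$, whence $|\nabla H|\le2\sqrt H$. Using
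$$\nabla\tau=\frac{u-2\tau z}Q,\qquad \nabla\ln\frac{\beta^2+D}Q=\frac{2zH/Q-\nabla H}{\beta^2+D},$$
we obtain
$$|\nabla\phi(\tau)|\le\frac{Cw}Q,\quad \|\nabla^2\phi(\tau)\|\le\frac{Cw^2}{Q^2},\quad |\Phi|\le\frac{CQ^2}{w^2\beta^2},\quad |\nabla\Phi|\le\frac{CQ}{w\beta^2}.$$
The product rule finishes the proof of the claim.

*Step 5. Proof of (a).* Take
$$n=d-1,\quad \varepsilon=\tfrac1{3000},\quad s_0=(\varepsilon n)^{-1/2},\quad \beta=\max\{s_0,C_2/\sqrt\kappa\},\quad B=\frac{c}{\beta^2s_0^4}.$$
The hypotheses ensure $\beta\le1$, and (12) gives $\Lambda\asymp L_*$. Put $\vartheta_t=\min\{1,t/T\}$. In (11) use
$$g(z)=g_{a_t-m_t}(z-m_t)\ \text{ with }\vartheta=\vartheta_t,\qquad \omega(z)=\omega_0(z-a_t).$$

The centre of the false well starts at $m_1=0$ and reacts to the queries. After the query $(x_t,z_t)$, let $e_t$ be the direction of $z_t-m_t$, and put
$$s_t=\langle a_t-m_t,e_t\rangle,\qquad k_t=|s_t|/s_0,\qquad \pi_0=\varepsilon n/T,\qquad \pi_t=\pi_0k_t^8\mathbf 1_{k_t\ge1}.$$
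For small $\delta$ we have $\pi_0,\pi_t\le1/4$. Independently of the noise, set $j_t=\operatorname{sign}s_t$ with probability $\pi_t$, and $j_t=0$ otherwise. Let $m_{t+1}$ be the projection of $m_t+s_0j_te_t$ onto $\mathcal B(0,\vartheta_t)$.

A jump decreases $|a_t-m_t|^2$ by at least $s_0^2k_t$. The motion of $a_t$ increases it by at most $8/T$ per step, and it never exceeds $4$. Over any $2T$ consecutive steps, therefore,
$$\sum k_t|j_t|\le20\varepsilon n. \tag{15}$$

Call $t$ *bad* if $\min\{|a_t-m_t|,|a_t-z_t|\}<\vartheta_t/4$. Put $\bar h_t=g_0(z-m_t)+\varepsilon_1x^2$. Let $\mathbb P^\iota$ be the joint law of the vectors $a^{(i)}$, the jumps and the data. Let $\mathbb P^0$ be the law obtained by using $\bar h_t$ in place of $h_t$ at bad times. At all other times $b_t=0$ or $\omega(z_t)=1$, so $\mathbb P^0$ does not depend on $\iota$.

We bound the probability that a given time $t$ in block $i$ is bad. Let $\mathbb P^*$ agree with $\mathbb P^0$ up to time $(i-2)_+T$. After that time it always uses $\bar h$, and it makes the jumps $\pm1$ with probability $\pi_0$ each.

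Under $\mathbb P^*$, the pair $(m_t,z_t)$ is independent of $(a^{(i-1)},a^{(i)})$. One of these two vectors is uniform on the sphere and has weight at least $\vartheta_t/2$ in $a_t$. A ball of radius $1/2$ has spherical measure at most $e^{-3n/8}$. Thus
$$\mathbb P^*(t\text{ is bad})\le2e^{-3n/8}.$$

Let $Z=\prod Z_l$ be the likelihood ratio of $\mathbb P^0$ to $\mathbb P^*$ over the steps $(i-2)_+T<l<t$. By (13), (14) and $s_0\le\beta$, the $\chi^2$-divergence of the observation at step $l$ is at most
$$C\nu^2\beta^2s_0^2\,(1+k_l^8\mathbf 1_{k_l\ge1})\le\pi_0+\pi_l,$$
provided the constant in $B$ is small. Conditionally on the past, the vectors $a^{(\cdot)}$ and the query,
$$E^0\big[Z_le^{-16k_l|j_l|}\big]\le(1+\pi_0+\pi_l)\Big[\frac{(1-\pi_l)^2}{1-2\pi_0}+\frac{\pi_l^2e^{-16k_l}}{\pi_0}\Big]\le(1+\pi_0+\pi_l)(1-\pi_l+5\pi_0)\le e^{6\pi_0}.$$
With (15), this gives $E^*Z^2=E^0Z\le e^{332\varepsilon n}\le e^{n/8}$. By the Cauchy–Schwarz inequality, $\mathbb P^0(t\text{ is bad})\le2e^{-n/8}$.

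The chain rule, (13) and (14) now yield
$$\mathrm{KL}(\mathbb P^0\|\mathbb P^\iota)\le C(J+1)T\nu^2\beta^{-4}e^{-n/8}\le C\sqrt\kappa\,n^5e^{-n/8}.$$
If $d\ge C\ln\kappa$ with $C$ large, both laws $\mathbb P^{\pm1}$ are within $1/8$ of $\mathbb P^0$ in total variation. This proves (a).

*Step 6. Proof of (c).* Repeat Step 5 with $\beta=1$, $g=G_{a_t}$ and $\bar h_t=G_{m_t}+\varepsilon_1x^2$, taking $e_t$ to be the direction of $\Psi(z_t)$. The inequality $|G_{a_t}(z_t)-G_{m_t}(z_t)|\le C|s_t|$ replaces (14). We obtain $\Lambda^5\asymp d^2\sqrt\kappa\,\sigma^2\delta/\mu^2$.

The centres $m_t$ now occur only in the analysis, so the whole sequence $(F_t)$ can be drawn in advance. Apply the reverse Fatou lemma to the conditional expectation of $\min\{|\widehat\theta_t-\theta_t|^2,\Lambda^2\}$ given this sequence. It shows that some realization has $\mathcal E\ge\Lambda/2$.

*Step 7. Proof of (b).* By (a), we may assume $d<C\ln\kappa$. Take $n=1$. In the remaining $d-2$ coordinates add the known function $\mu|\cdot|^2/2$. Choose $\beta=1$ and $B=c/\ln\kappa$. Then (12) gives
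$$\Lambda^5\asymp\frac{\sqrt\kappa}{\ln\kappa}\,\frac{\sigma^2\delta}{\mu^2}\ge cL_*^5(\ln\kappa)^{-7/2}.$$

For each $\iota$ we define $h_t$ recursively. At a time $t$ in block $i\ge2$, compute the posterior law of $(a^{(i-1)},a^{(i)})\in\{\pm1\}^2$ from the earlier data, in the model with sign $\iota$ and noise $q$. Call $t$ *balanced* if all four probabilities are within a small absolute constant $\varepsilon_2$ of $1/4$.

Let $\bar a$ and $\bar\omega(z)$ be the posterior means of $a_t$ and $\omega_0(z-a_t)$. At a balanced time, $|\bar a|\le4\varepsilon_2$. Also $\bar\omega\ge1/8$ everywhere, since each of the values $a_t=\pm1$ has probability at least $1/8$. At such times use (11) with
$$\omega(z)=\omega_0(z-a_t)/\bar\omega(z),\qquad g=G_{a_t}+2\bar a\,\Psi\omega .$$
As in Step 1, $g$ is $\frac15$-directed to $a_t$ when $\varepsilon_2$ is small. At all other times, including the first block, use $g=G_{a_t}$ and $\omega=0$.

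In every case $|h_t-z^2-\varepsilon_1x^2|\le C$. At balanced times $\omega$ has posterior mean one, so the posterior mean of $h_t$ is exactly $z^2+\varepsilon_1x^2$, for either sign.

We next show that balance is rarely lost. Observations up to time $(i-2)T$ do not involve $(a^{(i-1)},a^{(i)})$. The later likelihood factors, up to time $iT$, depend on the hidden vectors only through the triple $(a^{(i-2)},a^{(i-1)},a^{(i)})$. For each of its at most eight values, form the log-likelihood ratio of these later observations against the true value. If all these ratios stay in $[-\varepsilon_2,\varepsilon_2]$, the posterior probabilities stay within factors $e^{\pm2\varepsilon_2}$ of $1/4$, and block $i$ is balanced.

By Step 3, the increments of each ratio are bounded by $C\sqrt\nu$. Their conditional means and second moments are at most $C\nu^2$ in modulus. The means therefore sum to at most $CB\le\varepsilon_2/2$.

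We use the inequality of Freedman [1975]: a martingale starting at zero, with increments bounded by $a$ and total conditional variance at most $v$, leaves $(-x,x)$ with probability at most $2e^{-x^2/(2v+2ax)}$. It shows that balance is lost after the first block with probability at most
$$16J\exp\big(-c/(B+\sqrt\nu)\big)\le1/16,$$
if the constant in $B$ and then $\delta$ are small.

Finally, let $\mathbb P^*$ be the law of the data that agrees with both models in the first block and has observations $\nu(z^2+\varepsilon_1x^2)+\xi_t$ afterwards. Let $\widetilde{\mathbb P}^\iota$ follow model $\iota$ until balance is first lost, and follow $\mathbb P^*$ from then on. It is within $1/16$ of the data law of model $\iota$. The second inequality in (13) gives
$$\mathrm{KL}(\widetilde{\mathbb P}^\iota\|\mathbb P^*)\le CJT\nu^4\to0 .$$
Hence the two data laws are within $1/4$ of each other for small $\delta$. This proves (b). ∎

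*Remark 3.* In (a) and (b), the function $F_t$ depends on earlier queries or observations, but never on the current query. Theorem 1 covers such problems. For sequences of functions fixed in advance we claim only (c).

## 5. CONCLUSION

For slow drift, $d\ge2$, $c_3,c_4>0$ and $\kappa$ above an absolute constant, the minimax tracking error under **A1–A5** lies between $cL_*(\ln\kappa)^{-7/10}$ and $CL_*\ell^{3/10}$. Its order is exactly $L_*$ when $\kappa=O(d)$. For $\kappa>d$ it equals $d^{1/2}\kappa^{1/10}(\sigma^2\delta/\mu^2)^{1/5}$ up to these logarithms. The exact logarithmic factor, and tuning without knowledge of $\mu,M,\sigma,\delta$, are not settled here.

## REFERENCES

A. Akhavan, M. Pontil, and A.B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. In *NeurIPS*, 2020.

A. Bakhtiari, T. Lattimore, and Cs. Szepesvári. Thompson sampling for bandit convex optimisation. In *COLT*, 2025.

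O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

S. Bubeck, Y.T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

H. Fokkema, D. van der Hoeven, T. Lattimore, and J.J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.

D.A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1):100–118, 1975.

O.N. Granichin. A stochastic recursive procedure with correlated noise in the observation, that employs trial perturbations at the input. *Vestnik Leningrad University: Math.*, 22(1):27–31, 1989.

O. Granichin and N. Amelina. Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances. *IEEE Trans. Automat. Control*, 60, 2015.

O. Granichin, V. Erofeeva, Y. Ivanskiy, and Y. Jiang. Simultaneous perturbation stochastic approximation-based consensus for tracking under unknown-but-bounded disturbances. *IEEE Trans. Automat. Control*, 66:3710–3717, 2021.

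O. Granichin, O. Granichina, and S. Trapitsin. Randomized stochastic approximation under unknown but bounded external noise and it's application to a control of educational processes. In *1st IFAC Conference on Modelling, Identification and Control of Nonlinear Systems*, 2015.

M. Hardt and G.N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, 17, 2016.

J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Stat.*, 23(3):462–466, 1952.

T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. In *COLT*, 2023.

T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

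B.T. Polyak and A.B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26(2), 1990.

N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Stat.*, 22:400–407, 1951.

J.C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 37(3):332–341, 1992.

J.C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Automat. Control*, 45(10):1839–1853, 2000.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
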